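# Batch Size over Learning Rate Sets the Memory of SGD: Sharp Generalization Bounds for the Stationary Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu and Tao (2019) bounded the generalization error of stochastic gradient descent (SGD) near a quadratic minimum after replacing SGD by an Ornstein–Uhlenbeck process. We analyze the stationary distribution of SGD itself, with discrete steps, a reused training set of size $N$, no injected noise, and an arbitrary bounded loss. Its generalization error is governed by one number $n_*$, determined by $N$, the Hessian spectrum, and the ratio of batch size to learning rate.

For Gaussian gradient noise whose covariance commutes with the Hessian, we prove a high-probability bound $O(n_*/N+\sqrt{\log(1/\delta)/N})$. We also show that the worst-case expected error is $\Theta(\min\{1,n_*/N\})$ for every spectrum. Up to logarithms, the upper bound extends to every nonsingular covariance and to non-Gaussian noise with a small Gaussian component. A related bound holds for non-quadratic strongly convex objectives. The quantity $n_*$ grows at most logarithmically with the dimension, and we prove that no bound for the Ornstein–Uhlenbeck model can achieve this rate.

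## 1 Introduction

The batch size and the learning rate strongly affect how well models trained by SGD generalize. He, Liu and Tao [1] advised keeping their ratio moderate, and supported the advice by a PAC-Bayes bound for a diffusion model of SGD. Later work has sharpened the analysis of diffusion models [2, 3]. Bounds for long runs of SGD itself typically require a Lipschitz or smooth loss [4–8], which excludes the classification error. To our knowledge, the order of the generalization error of the true stationary distribution for bounded losses was unknown even in the quadratic model of [1].

This paper determines that order. The result can be summarized as a property of SGD:

> At stationarity, SGD behaves as if it remembered $n_*$ of its $N$ training examples. Its worst-case generalization error is of order $n_*/N$, and $n_*$ is nondecreasing in the ratio of batch size to learning rate.

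The property makes the training strategy of [1] quantitative:

> For a generalization error of order $\varepsilon$, it suffices, up to logarithms, to keep the ratio below $\varepsilon N$ times the smallest curvature, even with far more parameters than examples.

Theorem 1 replaces the main theorem of [1]. It needs no diffusion approximation and allows non-Gaussian noise. Theorem 2 treats the commuting special case of [1] and gives upper and lower bounds that match up to a universal constant. Theorem 3 removes the quadratic assumption. The proofs order the examples by how recently they were sampled, and use the randomness of the other examples to hide the old ones.

Section 2 fixes the setting, and Section 3 states the bounds. Section 4 gives examples that separate SGD from its diffusion model and show that our noise assumption cannot be dropped. Sections 5 and 6 discuss earlier work and conclude. Appendix A lists the published tools we use, and Appendix B contains all proofs.

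## 2 Preliminaries

**Generalization error.** The sample $T=(z_1,\dots,z_N)$ is i.i.d., with $N\ge2$. A parameter $\theta\in\mathbb R^d$ is evaluated by an arbitrary measurable loss $l(\theta,z)\in[0,1]$, which need not be the training objective. Write $\mathcal R(\theta)=\mathbb E\,l(\theta,z)$ and $\hat{\mathcal R}(\theta)=\frac1N\sum_i l(\theta,z_i)$. For a distribution $Q$ of parameters, define
$$\operatorname{gen}(Q)=\mathcal R(Q)-\hat{\mathcal R}(Q)=\mathbb E_{\theta\sim Q}\big[\mathcal R(\theta)-\hat{\mathcal R}(\theta)\big].$$
We state one-sided bounds. The other side follows by replacing $l$ with $1-l$.

**Stochastic gradient descent.** Let $G(\theta,z)$ be the gradient of the training objective on the example $z$. With learning rate $\eta$ and batch size $b=|S_t|$, SGD iterates
$$\theta(t+1)=\theta(t)-\frac\eta b\sum_{i\in S_t}G(\theta(t),z_i).\tag{1}$$
As in [1], all batch indices are drawn independently and uniformly from $\{1,\dots,N\}$. Under our assumptions every step is a contraction, so (1) has a unique stationary distribution given $T$. From now on, $Q$ denotes this distribution.

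The letters $c,c'$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only positive universal constants.

## 3 Theoretical Evidence

### 3.1 A Generalization Bound for SGD without Diffusion Approximation

**Assumption 1.** An example is a pair $z=(x,g)$, where $x$ is arbitrary and $g\sim\mathcal N(0,C_0)$ is independent of $x$. The gradient is
$$G(\theta,z)=A(\theta-\theta^*)-\xi,\qquad \xi=\zeta(x)+g,\qquad \mathbb E\,\zeta(x)=0 .$$
The matrices $A$ and $C_0$ are positive definite and commute, and $\eta\|A\|\le\frac12$. The noise covariance $C=\operatorname{Cov}(\xi)$ satisfies $C\preceq\kappa C_0$.

The vector $g$ is part of the example and is reused whenever the example is sampled. Gaussian noise $\xi\sim\mathcal N(0,C)$ with any $C\succ0$, as in [1], is covered: take $C_0=\lambda_{\min}(C)I$ and let $\kappa$ be the condition number of $C$. In general, $\zeta$ may be discrete or have only two finite moments.

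Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and put
$$\mu_j=\frac{b}{\eta\lambda_j},\qquad m_j=\min\{\mu_j,N\}.$$
Thus $\mu_j$ is the number of examples drawn during one relaxation time of direction $j$. The *memory size* $n_*$ is the unique positive solution of
$$n_*^2=\sum_{j=1}^d m_j\,e^{-n_*/m_j}.\tag{2}$$
With $m=\max_j m_j$, it satisfies
$$1\le n_*\le\min\Big\{\sqrt{dN},\ \sqrt{\tfrac b\eta\operatorname{tr}(A^{-1})},\ 2m\log\big(1+\sqrt{d/m}\big)\Big\}.\tag{3}$$
For $A=\lambda I$, the last expression is within a factor $4$ of $n_*$. For $\delta\in(0,1)$, write $\Lambda=\log(e\kappa dN/\delta)$.

**Theorem 1.** *Under Assumption 1, for every loss $l$, with probability at least $1-\delta$ over the sample,*
$$\mathcal R(Q)\le\hat{\mathcal R}(Q)+c\,\Lambda\sqrt{\log N}\;\frac{n_*}{N}+c\sqrt{\frac{\log(N/\delta)}{N}} .$$

The proof splits the sample into dyadic blocks by age. It then applies a PAC-Bayes change of measure to each block, with the remaining examples acting as noise. See Appendix B.1.

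### 3.2 A Special Case with Matching Bounds

The special case treated in [1] is Gaussian noise whose covariance commutes with the Hessian. In that case we remove all logarithmic losses and prove a converse.

**Theorem 2.** *Let Assumption 1 hold with $\zeta=0$.*

*(i) For every loss $l$ we have $\mathbb E\operatorname{gen}(Q)\le c\,n_*/N$, and with probability at least $1-\delta$,*
$$\mathcal R(Q)\le\hat{\mathcal R}(Q)+c\,\frac{n_*}{N}+\sqrt{\frac{3\log(1/\delta)}{N}} .$$

*(ii) For every such $A,C,\eta,b,N$, there is a 0–1 loss of a linear classifier for which*
$$\mathbb E\operatorname{gen}(Q)\ge c'\min\{1,n_*/N\}.$$

The proof is in Appendix B.2. Within this model, the theorem settles the roles of the three factors discussed in [1].

**Local geometry.** Only the spectrum of $A$ matters. Directions with $m_j\ll n_*$ contribute exponentially little to (2).

**Gradient fluctuation.** The size of $C$ plays no role, because the same fluctuation both records an example and masks it.

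**Hyper-parameters.** Up to constants, $b$ and $\eta$ act only through their ratio.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$\sup_l\ \mathbb E\operatorname{gen}(Q)\asymp\min\{1,n_*/N\}.$$
*For fixed $A$ and $N$, the memory size is a function of $b/\eta$. It is strictly increasing until $b/\eta=N\|A\|$ and constant afterwards.*

The corresponding corollary of [1] describes an upper bound, and requires large $d$. Corollary 1 describes the worst-case error itself, in every dimension. It is proved, together with (3), in Appendix B.3.

### 3.3 Beyond Quadratic Objectives

We now let the Hessian depend on both the parameter and the example.

**Assumption 2.** We have $z=(x,g)$ with $g\sim\mathcal N(0,\sigma^2I)$ independent of $x$, where $\sigma>0$, and $G(\theta,z)=\nabla f(\theta,x)-g$. Each $f(\cdot,x)$ is $\lambda$-strongly convex with a $1/\eta$-Lipschitz gradient. At some fixed point $\theta^*$ we have $\mathbb E\|G(\theta^*,z)\|^2\le\kappa d\sigma^2$.

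**Theorem 3.** *Let Assumption 2 hold, put $\mu=b/(\eta\lambda)$, and suppose $128\mu\Lambda\le N$. For every loss $l$, with probability at least $1-\delta$,*
$$\mathcal R(Q)\le\hat{\mathcal R}(Q)+c\,\Lambda\,\frac{\min\{\mu,\sqrt{d\mu}\}}{N}+c\sqrt{\frac{\log(N/\delta)}{N}} .$$

Up to logarithms, this is the rate of Theorem 2 for $A=\lambda I$. Since $\kappa$ enters only through $\Lambda$, the Gaussian component can be dropped for Lipschitz losses, such as margin losses.

**Corollary 2.** *Let the gradient be as in Assumption 1 or 2, but with $g=0$, and replace the conditions on $C_0,\sigma,\kappa$ by $\mathbb E\|G(\theta^*,z)\|^2\le\sigma_*^2$. Let $l$ be $L$-Lipschitz in $\theta$, and put $\lambda=\lambda_{\min}(A)$ in the quadratic case. Then Theorem 1, respectively Theorem 3, holds with probability $1-2\delta$ and*
$$\kappa=1+d\,\big(L\sigma_*N/(\lambda\delta)\big)^2 .$$

Both results are proved in Appendix B.4.

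## 4 Evidence from Counterexamples

### 4.1 The Diffusion Model Has the Wrong Rate

Work under the conditions of Theorem 2. The diffusion model replaces $Q$ by
$$Q_{\rm OU}=\mathcal N(\hat\theta,\Sigma),\qquad \Sigma=\tfrac{\eta}{2b}CA^{-1},$$
where $\hat\theta$ minimizes the training objective on $T$.

The proof in [1] places the minimizer at the center of the prior. This is not permitted when the minimizer depends on the sample, and the resulting inequality fails for the true $Q$. To see this, take $A=\lambda I$, $C=2bA/\eta$ and $d=N\le b/(\eta\lambda)$. The bound of [1, Theorem 1] becomes $\sqrt{(\log(N/\delta)+2)/(2N-1)}$, whereas Theorem 2(ii) gives a constant expected error.

We therefore compare with the best repair of that argument. Over all data-independent priors $P$, the smallest value of $\mathbb E\,\mathrm{KL}(Q_{\rm OU}\|P)$ is the mutual information of a Gaussian channel,
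$$\mathcal I=\tfrac12\sum_j\log(1+2\mu_j/N).$$
Since $\min\{1,y\}\le\log(1+2y)$, equation (2) gives $n_*/N\le\sqrt{2\mathcal I/N}$. Up to a constant, our rate is never worse than the optimally tuned PAC-Bayes rate. The next result shows that it can be far better than every valid bound for $Q_{\rm OU}$, however that bound is derived.

**Proposition 1.** *Under the conditions of Theorem 2, some 0–1 loss has*
$$\mathbb E\operatorname{gen}(Q_{\rm OU})\ge c'\min\Big\{1,\ \frac1N\Big(\sum_jm_j\Big)^{1/2}\Big\}.$$

For example, let $A=\lambda I$, $b/(\eta\lambda)=\sqrt N$ and $d=N^2$. The diffusion model then has constant worst-case error, while that of SGD is of order $\log N/\sqrt N$.

Applying PAC-Bayes directly to $Q$ does not help in this example. The distribution $Q$ lives on $\theta^*+(\operatorname{span}\{g_i\}\setminus\{0\})$. By Fubini's theorem, any fixed prior almost surely gives this set mass zero, so the divergence is infinite.

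### 4.2 The Dependence on $\kappa$ Is Necessary

**Proposition 2.** *Let $A=\lambda I$, $\eta\lambda\le\frac12$, $\mu=b/(\eta\lambda)\le N$, $d\ge24N^2$ and $\kappa\ge4$. There is a problem satisfying Assumptions 1 and 2, with a 0–1 loss, for which*
$$\mathbb E\operatorname{gen}(Q)\ge c'\min\{1,\ \mu\log\kappa/N\}.$$
*If $g$ is removed from this problem, then $\operatorname{gen}(Q)\ge1-N/d$.*

So the leading term of Theorem 3 is attained up to a constant when $d\ge24N^2$ and $\kappa\ge dN/\delta$. Also, some regularity of either the data or the loss is indispensable. Both propositions are proved in Appendix B.5.

## 5 Related Work

The Ornstein–Uhlenbeck model used in [1] follows Mandt et al. [9]. Wang and Mao [2] bound the expected error of the steady state of diffusion models, using distribution-dependent and leave-one-out priors. Harel et al. [3] prove a time-uniform bound for Langevin diffusion in terms of its temperature and initial loss. Their bound covers non-convex objectives, which ours do not. These results concern diffusion models, and Proposition 1 limits what that route can give in the setting of [1].

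For SGD itself, stability gives rates of order $1/N$ for strongly convex objectives, with polynomial dependence on regularity constants of the loss [4, 5, 6]. Camuto et al. [10] give asymptotic bounds through the fractal dimension of the stationary distribution. Park et al. [7] and Sachs et al. [8] are closest to Theorem 3. They obtain dimension-free bounds for Lipschitz-type losses from the fact that contractive SGD depends mainly on its last few steps. We borrow this truncation, and for Lipschitz losses the term $\mu\Lambda/N$ is essentially due to [7]. The treatment of arbitrary bounded losses, the rates $\sqrt{d\mu}/N$ and $n_*/N$, and the lower bounds are, to our knowledge, new. The virtual perturbation behind Corollary 2 is in the spirit of Neu et al. [11].

Several ideas come from the privacy literature. Using the randomness of other records as noise underlies noiseless privacy [12]. Jagielski et al. [13] prove that SGD for mean estimation forgets an early example because later training is random. Leemann et al. [14] study membership inference against an SGD step for large batches. The loss in Theorem 2(ii) is a weighted form of the inner-product tracing attack [15, 16], with weights chosen here to match (2). Lemma 2 is a standard single-draw PAC-Bayes argument [17], and conditioning on part of the sample is familiar from data-dependent priors [18].

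## 6 Conclusion

In the Gaussian commuting model of [1], the worst-case generalization error of stationary SGD is $\Theta(\min\{1,n_*/N\})$. The upper bound survives, up to logarithms, for general covariances and non-Gaussian noise, and its isotropic form extends to strongly convex objectives. The ratio of batch size to learning rate is therefore the right control, but the diffusion model can greatly overstate the error. The exact logarithmic factors in Theorem 1, the range $\mu\Lambda\gtrsim N$ in Theorem 3, and non-convex objectives remain open.

## A Background

### A.1 The Backward Representation

Number the sampled indices backwards in time, as $\omega=(i_0,i_1,\dots)$, and call the position $s$ a *slot*. Slots $0,\dots,b-1$ form the last batch, slots $b,\dots,2b-1$ the batch before it, and so on.

Given $T$, the steps of (1) form a finite family of contractions. A run started ever further in the past therefore converges to a point $\theta=\theta(T,\omega)$. For i.i.d. uniform indices, this point has law $Q$ [19]. Define
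$$\Delta_J=\sum_{i\in J}\big(\mathcal R(\theta)-l(\theta,z_i)\big),\qquad \Delta=\Delta_{\{1,\dots,N\}},\qquad O_t=\{1,\dots,N\}\setminus\{i_0,\dots,i_{t-1}\}.$$
Then $N\operatorname{gen}(Q)=\mathbb E_\omega\Delta$ and $\Delta_J\le|J|$. At most $t$ examples lie outside $O_t$.

### A.2 Gaussian Inequalities

Besides the inequalities of Hoeffding, Pinsker and Paley–Zygmund, we use three facts.

**(G1) Gaussian Brascamp–Lieb inequality** [20, Theorem 1(i)]. Let $X_1,\dots,X_n$ be jointly Gaussian vectors whose block covariance $M$ satisfies $M\preceq2\operatorname{diag}(M_{11},\dots,M_{nn})$. For measurable $f_i\ge0$,
$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^2\big)^{1/2}.$$

**(G2) Gaussian concentration.** If $F$ is $L$-Lipschitz and $u$ is standard Gaussian, then $\mathbb Ee^{a(F(u)-\mathbb EF(u))}\le e^{a^2L^2/2}$.

**(G3) Mehler's formula.** For $|v|<1$, the density of $\mathcal N(vu,1-v^2)$ with respect to $\mathcal N(0,1)$ at $y$ is $\sum_{p\ge0}v^ph_p(u)h_p(y)$, where the $h_p$ are the orthonormal Hermite polynomials.

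## B Proofs

Under Assumption 1, choose a common orthonormal eigenbasis of $A$ and $C_0$. Replace $\theta$ by $\frac b\eta C_0^{-1/2}(\theta-\theta^*)$, and multiply $\xi,\zeta,g$ by $C_0^{-1/2}$. This change of variables does not depend on the sample. Afterwards $g\sim\mathcal N(0,I)$, $\mathbb E\xi_{ij}^2\le\kappa$, and
$$\theta_j=\sum_{i=1}^Nw_{ij}\xi_{ij},\qquad w_{ij}=\sum_{s:\,i_s=i}c_{sj},\qquad c_{sj}=(1-\eta\lambda_j)^{\lfloor s/b\rfloor}.\tag{4}$$
Note that $m_j\ge2$. Hence $n_*\ge1$, because $2e^{-1/2}>1$. Considering the cases $\mu_j\le N$ and $\mu_j>N$ separately gives
$$e^{-2t/\mu_j}\le e^3e^{-t/m_j}\qquad(0\le t\le3N).\tag{5}$$

### B.1 Proof of Theorem 1

**Lemma 1.** *For every $j$ and every integer $t\ge0$:*

*(a) $\sum_sc_{sj}=\mu_j$, and*
$$e^{-2t/\mu_j}\le c_{tj}\le2e^{-t/\mu_j},\qquad \tfrac12\mu_je^{-2t/\mu_j}\le\sum_{s\ge t}c_{sj}\le2\mu_je^{-t/\mu_j};$$

*(b) $W_j^2:=\sum_iw_{ij}^2\ge\mu_j^2/(2m_j)$;*

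*(c) $\mathbb E\sum_{i\in O_t}w_{ij}^2\le8\mu_j^2e^{-2t/\mu_j}/m_j$;*

*(d) $\mathbb E\,w_{i_0j}^{-2}\le8N^2/\mu_j^2$.*

*Proof.* Drop the index $j$ and put $\rho=1-\eta\lambda$. Then $\rho\ge\frac12$ and $e^{-2\eta\lambda}\le\rho\le e^{-\eta\lambda}$.

(a) The full sum is $b/(1-\rho)=\mu$. The tail sum lies between $\mu\rho^{\lceil t/b\rceil}$ and $\mu\rho^{\lfloor t/b\rfloor}$. Apply the bounds on $\rho$.

(b) We have $W^2\ge\sum_sc_s^2=\mu/(1+\rho)\ge\mu/2$. Also $W^2\ge\mu^2/N$ by Cauchy–Schwarz.

(c) The expectation is at most
$$\sum_{s,s'\ge t}c_sc_{s'}\mathbb P(i_s=i_{s'})\le c_t\sum_{s\ge t}c_s+\frac1N\Big(\sum_{s\ge t}c_s\Big)^2\le4e^{-2t/\mu}\Big(\mu+\frac{\mu^2}N\Big).$$

(d) Write $w_{i_0}=1+\sum_{s\ge1}c_sB_s$, with $B_s$ i.i.d. Bernoulli$(1/N)$. For $y\ge0$, concavity gives $1-e^{-yc_s}\ge c_s(1-e^{-y})$. Hence $\mathbb Ee^{-yw_{i_0}}\le\mathbb Ee^{-y(1+\Pi)}$, where $\Pi$ is Poisson with mean $\nu=(\mu-1)/N\ge\mu/(2N)$. Integrating against $y\,dy$ yields
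$$\mathbb Ew_{i_0}^{-2}\le\mathbb E(1+\Pi)^{-2}\le2\,\mathbb E\frac1{(1+\Pi)(2+\Pi)}\le\frac2{\nu^2}.\qquad\square$$

**Lemma 2.** *Let $z_J$ consist of at most $n$ i.i.d. examples, and let $\gamma\sim\mathcal N(0,I)$ be independent of them. Let $\theta=\Psi(a+\gamma)$, where $a=a(z_J)\in\mathbb R^d$ and $\Psi$ is a fixed measurable map. Fix $r_1,\dots,r_d>0$ and put $K=\sum_j\log(1+r_j)$. For $y\ge1$,*
$$\mathbb P\Big(\Delta_J>\sqrt{n(K+y)}\Big)\le e^{-y}+\sum_j\frac{\mathbb Ea_j^2}{r_j}.$$

*Proof.* Take the prior $P=\mathcal N(0,\operatorname{diag}(1+r_j))$. By Cauchy–Schwarz, $u_j^2/(1+r_j)\le a_j^2/r_j+(u_j-a_j)^2$. So the density of $\mathcal N(a,I)$ with respect to $P$ is everywhere at most $\exp(\frac K2+\frac12\sum_ja_j^2/r_j)$.

If $a+\gamma$ is replaced by an independent draw from $P$, Hoeffding's inequality bounds the probability in question by $e^{-2(K+y)}$. The part of the event on which $\sum_ja_j^2/r_j\le1$ therefore has probability at most $e^{(K+1)/2-2(K+y)}\le e^{-y}$. Markov's inequality handles the rest. $\square$

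**Lemma 3.** *If $B\ge0$ is a constant and $\mathbb P_{T,\omega}(\Delta>B)\le c\delta/N$, then $N\operatorname{gen}(Q)\le B+c$ with probability at least $1-\delta$.*

*Proof.* Since $\Delta\le N$, we have $\mathbb E_T\mathbb E_\omega(\Delta-B)_+\le c\delta$. Apply Markov's inequality in $T$. $\square$

*Proof of Theorem 1.* Let $t_0=\lceil2\Lambda n_*\rceil$. We may assume $t_0\le N$, since otherwise the claim is trivial. Put $t_p=2^pt_0$, and let $P$ be the first index with $t_P\ge N$. Then $t_P<2N$ and $P+1\le\min\{N,2\log_2N\}$. The sets
$$J_p=O_{t_p}\setminus O_{t_{p+1}}\quad(p<P),\qquad J_P=O_{t_P}$$
partition $O_{t_0}$, and $|J_p|\le t_p$.

*One block.* Fix $p$ and write $J=J_p$. Condition on $\omega$ and on $x_i$ for $i\notin J$. Define
$$\tau_j^2=\sum_{i\notin J}w_{ij}^2,\qquad a_j=\frac1{\tau_j}\sum_{i\in J}w_{ij}\xi_{ij},\qquad\gamma_j=\frac1{\tau_j}\sum_{i\notin J}w_{ij}g_{ij}.$$
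Then $\gamma$ is standard Gaussian and independent of $z_J$. By (4), $\theta$ is a fixed affine function of $a+\gamma$.

Since $i_0\notin J$, we have $\tau_j\ge w_{i_0j}$. Lemma 1(a), Lemma 1(d) and (5) give the unconditional estimate
$$\mathbb Ea_j^2\le\kappa\Big(\sum_{s\ge t_p}c_{sj}\Big)^2\,\mathbb Ew_{i_0j}^{-2}\lesssim\kappa N^2e^{-t_p/m_j}.$$
Apply Lemma 2 with $r_j=e^{4\Lambda-t_p/m_j}$ and $y=\log(N^2/\delta)$, and average over the conditioning. Since $\kappa dN^2e^{-4\Lambda}\le\delta/N^2$, except with probability $O(\delta/N^2)$ we have
$$\Delta_{J_p}\le\sqrt{t_p(K_p+y)},\qquad K_p=\sum_j\log\big(1+e^{4\Lambda-t_p/m_j}\big).$$

*Summing the blocks.* Let $H(u)=\sum_je^{-u/m_j}$ and $u_p=t_p/\Lambda$. Since $\Lambda\ge1$, we have $\log(1+r)\le\Lambda\log(1+r^{1/\Lambda})\le\Lambda r^{1/\Lambda}$. Hence $K_p\le e^4\Lambda H(u_p)$. The function $H$ is decreasing and $u_0\ge2n_*$, so by (2),
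$$\sum_pu_pH(u_p)\le2\sum_p\int_{u_p/2}^{u_p}H\le2\int_{n_*}^\infty H=2n_*^2 .$$
Cauchy–Schwarz now gives $\sum_p\sqrt{t_pK_p}\lesssim\Lambda n_*\sqrt{P+1}$. Also $\sum_p\sqrt{t_py}\lesssim\sqrt{Ny}$. By a union bound, except with probability $O(\delta/N)$,
$$\Delta\le t_0+\sum_p\Delta_{J_p}\lesssim\Lambda n_*\sqrt{\log N}+\sqrt{N\log(N/\delta)} .$$
Lemma 3 finishes the proof. $\square$

### B.2 Proof of Theorem 2

For the upper bound we condition on the output and study the conditional law of the sample.

*Proof of Theorem 2(i).* We may assume $n_*\le N$. Let $t=\lceil2n_*\rceil\le3N$. Define $v_i\in\mathbb R^d$ by $v_{ij}=w_{ij}/W_j\ge0$, so that $\sum_iv_{ij}^2=1$. Let
$$J=\{i\in O_t:\|v_i\|^2\le\tfrac12\}.$$

*Step 1: estimates on the weights.* By Lemma 1(b), Lemma 1(c), (5) and $e^{-n_*/m_j}\le m_j/n_*$,
$$\mathbb E|J^c|\le t+2\,\mathbb E\sum_{i\in O_t}\|v_i\|^2\lesssim n_*+\sum_je^{-2n_*/m_j}\le n_*+\frac1{n_*}\sum_jm_je^{-n_*/m_j}=2n_* .\tag{6}$$
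By Lemma 1(a), Lemma 1(b) and (5), for every $\omega$,
$$\Big\|\sum_{i\in J}v_i\Big\|^2\le8\sum_jm_je^{-2t/\mu_j}\lesssim n_*^2 .\tag{7}$$

*Step 2: concentration given the output.* Fix $\omega$ and put $u_j=\theta_j/W_j=\sum_iv_{ij}g_{ij}$. The vector $u$ has law $\pi=\mathcal N(0,I)$.

Given $u$, the vectors $g_1,\dots,g_N$ are jointly Gaussian, and their joint covariance is an orthogonal projection. The marginal of $g_i$ is
$$\pi_i^u=\mathcal N(D_iu,\ I-D_i^2),\qquad D_i=\operatorname{diag}(v_i).$$
For $i\in J$ we have $I-D_i^2\succeq\frac12I$, so (G1) applies to $(g_i)_{i\in J}$. Integrate out the independent $x_i$, apply (G1), and then use Jensen's inequality and Hoeffding's lemma in each factor. For $a>0$, this gives
$$\mathbb E\big[e^{a(\Delta_J-\mathbb E[\Delta_J\mid u])}\,\big|\,u\big]\le\prod_{i\in J}\big(e^{(2a)^2/8}\big)^{1/2}\le e^{a^2N/4}.\tag{8}$$

*Step 3: the conditional mean.* Given $u$, the function $g\mapsto\mathbb E_x\,l(\theta,(x,g))$ is fixed and takes values in $[0,1]$. Hence
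$$\mathbb E[\Delta_J\mid u]\le F(u):=\sup_{0\le\phi\le1}\ \sum_{i\in J}\int\phi\,d(\pi-\pi_i^u).$$
Let $L_i^u=d\pi_i^u/d\pi$. For $i,k\in J$ we have $0\le\langle v_i,v_k\rangle\le\frac12$. By (G3),
$$\mathbb E_u\int L_i^uL_k^u\,d\pi=\prod_j\frac1{1-v_{ij}v_{kj}}\le\frac1{1-\langle v_i,v_k\rangle}\le1+2\langle v_i,v_k\rangle .$$
Therefore, by Cauchy–Schwarz and (7),
$$(\mathbb EF)^2\le\mathbb E_u\int\Big(\sum_{i\in J}(L_i^u-1)\Big)^2d\pi\le2\Big\|\sum_{i\in J}v_i\Big\|^2\lesssim n_*^2 .\tag{9}$$
Pinsker's inequality gives $\mathrm{TV}(\pi_i^u,\pi_i^{u'})\le\|D_i(u-u')\|$ for $i\in J$. Since $\sum_iD_i^2=I$,
$$|F(u)-F(u')|\le\sum_{i\in J}\|D_i(u-u')\|\le\sqrt N\,\|u-u'\|.$$

*Step 4: averaging over the indices.* Put $B(\omega)=|J^c|+\mathbb E_uF$. By (6) and (9), $\mathbb EB\lesssim n_*$. Since $\mathbb E_T\Delta\le B(\omega)$, this proves the bound in expectation.

By (8) and (G2), $\mathbb E_Te^{a(\Delta-B(\omega))}\le e^{3a^2N/4}$ for every $\omega$. Jensen's inequality in $\omega$ gives
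$$\mathbb E_T\,e^{a(N\operatorname{gen}(Q)-\mathbb EB)}\le e^{3a^2N/4}.$$
Chernoff's bound now gives the high-probability statement. $\square$

The next lemma serves both for SGD and for its diffusion model.

**Lemma 4.** *Consider an algorithm for which the law of $(\theta,g_i)$ does not depend on $i$. Suppose $\theta_j=w_jg_{1j}+\tau_j\gamma_j$, where $g_1$ and $\gamma$ are standard Gaussian, and $g_1$, $\gamma$, $(w,\tau)$ are independent. Suppose also that $w_j\ge0$, $\tau_j>0$ and $\mathbb E[\tau_j^2\mid w]\le3\mu_j^2/m_j$. For any $\beta_j>0$, put*
$$\alpha_j=\frac{\beta_jm_j}{\mu_j},\qquad\nu^2=\sum_jm_j\beta_j^2,\qquad Y=\frac1\nu\sum_j\alpha_jw_j .$$
*Then the loss $l(\theta,z)=\mathbf 1\{\sum_j\alpha_j\theta_jg_j\le0\}$ has expected generalization error $\gtrsim\mathbb E\min\{1,Y\}$.*

*Proof.* Almost surely $\mathcal R(\theta)=\frac12$. Given $(w,\tau,g_1)$, the score $\sum_j\alpha_j\theta_jg_{1j}$ is Gaussian, with mean and variance
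$$U=\sum_j\alpha_jw_jg_{1j}^2\ge0,\qquad V^2=\sum_j\alpha_j^2\tau_j^2g_{1j}^2 .$$
With $\Phi$ the standard normal distribution function, the expected error is
$$\mathbb E\,\Phi(U/V)-\tfrac12\ge\tfrac13\,\mathbb E\min\{1,U/V\}.$$

Condition on $w$. Then $\mathbb EU=\nu Y$, $\mathbb EU^2\le3\nu^2Y^2$ and $\mathbb EV^2\le3\nu^2$. Paley–Zygmund gives $\mathbb P(U\ge\nu Y/2)\ge\frac1{12}$, and Markov's inequality gives $\mathbb P(V>9\nu)\le\frac1{27}$. So $U/V\ge Y/18$ with conditional probability at least $\frac1{24}$. $\square$

*Proof of Theorem 2(ii).* Use Lemma 4 with $w_j=w_{1j}$ and $\tau_j^2=\sum_{i\ne1}w_{ij}^2$. Given the slots occupied by example 1, the other indices are i.i.d. uniform on $N-1$ values. The conditional mean of $\tau_j^2$ is thus at most $\mu_j+\mu_j^2/(N-1)\le3\mu_j^2/m_j$, as required.

Choose $\beta_j=e^{-n_*/(2m_j)}$, so that $\nu=n_*$. Then
$$Y=\sum_sy_s\mathbf 1\{i_s=1\},\qquad y_s=\frac1{n_*}\sum_j\alpha_jc_{sj},$$
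and $y_s$ is nonincreasing in $s$. Let $t=\lfloor n_*/4\rfloor$. Then $e^{-2t/\mu_j}\ge\beta_j$, so Lemma 1(a) gives
$$\sum_{s\ge t}y_s\ge\frac1{2n_*}\sum_jm_j\beta_j^2=\frac{n_*}2 .$$
If $y_t\ge1$, then $\sum_s\min\{1,y_s\}\ge t+1\ge n_*/4$. If $y_t<1$, the same sum is at least $\sum_{s\ge t}y_s\ge n_*/2$. In both cases, using $1-e^{-y}\ge\frac12\min\{1,y\}$,
$$\mathbb E\min\{1,Y\}\ge1-\mathbb Ee^{-Y}=1-\prod_s\Big(1-\frac{1-e^{-y_s}}N\Big)\ge1-e^{-n_*/(8N)}\gtrsim\min\Big\{1,\frac{n_*}N\Big\}.\qquad\square$$

### B.3 Proof of Corollary 1 and of (3)

The two-sided estimate is Theorem 2. For each $n>0$, the map $m\mapsto me^{-n/m}$ is strictly increasing, so $n_*$ is strictly increasing in each $m_j$. This gives the claims about $b/\eta$.

The first two upper bounds in (3) follow from $n_*^2\le\sum_jm_j$. For the third, monotonicity lets us assume that all $m_j$ equal $m$. Then $y=n_*/m$ solves $ye^{y/2}=r$, where $r=\sqrt{d/m}$. The inequalities $r/(1+r)\le\log(1+r)\le r/\sqrt{1+r}$ show that $\frac12\log(1+r)\le y\le2\log(1+r)$. $\square$

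### B.4 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Replace $\theta$ by $\frac{b}{\eta\sigma}(\theta-\theta^*)$ and $g$ by $g/\sigma$. A step with batch $S$ becomes
$$\theta\mapsto F_S(\theta)+\sum_{i\in S}g_i,$$
where $F_S$ depends only on $(x_i)_{i\in S}$ and is $(1-\eta\lambda)$-Lipschitz. The image of $0$ under a step has $L^2$ norm at most $b\sqrt{\kappa d}$. Summing geometric series gives the following for fixed $\omega$.

($*$) Every state of the stationary run, or of a run started at $0$, has $L^2$ norm at most $\mu\sqrt{\kappa d}$ and is $\mu$-Lipschitz in each $g_i$.

Put
$$k=\Big\lceil\frac{3\Lambda}{\eta\lambda}\Big\rceil,\qquad n=bk,\qquad\epsilon=e^{-3\Lambda},\qquad q=\lceil\log_2(N/\delta)\rceil .$$
Then $(1-\eta\lambda)^k\le\epsilon$ and $q\le3\Lambda\le n\le4\mu\Lambda\le N/32$. Also $\epsilon\mu\kappa d\le\delta^2/(20N^2)$.

*Step 1: a recent example that is used once.* Consider only the slots $0,\dots,2n-1$. Call a slot *single* if its index occurs in no other of these slots. Call it a *repeat* if its index occurs in an older one.

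Suppose none of the first $q$ slots is single. The non-repeats among them have distinct indices, and each shares its index with a newer slot, which is a repeat. So at least $q/2$ of the first $q$ slots are repeats.

Reveal the slots from oldest to newest. Each is a repeat with conditional probability at most $2n/N\le\frac1{16}$. Hence the event above has probability at most $2^q16^{-q/2}\le\delta/N$.

From now on, fix $\omega$ with a single slot $r<q$, and put $o=i_r$. Let $E=\{i_0,\dots,i_r\}$ and $O=O_{2n}$, and let $J$ consist of all remaining examples. Then $|E|\le q$ and $|J|\le2n$.

*Step 2: absorbing the past into $g_o$.* Let $\theta'$ be the state $2k$ steps before the end. Let $\Xi$ be the composition of the steps from that time through the step containing slot $r$, with the final additive term $g_o$ omitted. This map comprises at least $k$ steps, so it is $\epsilon$-Lipschitz. It does not depend on $g_o$.

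Let $\Psi$ be the composition of the remaining steps. It depends only on the examples in $E\setminus\{o\}$. Then
$$\theta=\Psi(a+g_o+h),\qquad a=\Xi(0),\qquad h=\Xi(\theta')-\Xi(0).$$
By ($*$), $\mathbb E\|h\|^2\le\epsilon^2\mu^2\kappa d$, and $h$ is Lipschitz in $g_o$ with constant $\epsilon\mu\le\frac12$.

Let $T^-$ denote all the data except $g_o$. Given $T^-$, the map $g_o\mapsto g_o+h$ is a bi-Lipschitz bijection of $\mathbb R^d$. Its Jacobian determinant has absolute value at least $(1-\epsilon\mu)^d$ almost everywhere. By change of variables,
$$\mathrm{KL}\big(\mathrm{Law}(T^-,g_o+h)\,\big\|\,\mathrm{Law}(T^-,g_o)\big)\le\mathbb E\Big[\langle g_o,h\rangle+\tfrac12\|h\|^2\Big]+2d\epsilon\mu\le4\epsilon\mu\kappa d\le\frac{\delta^2}{N^2}.$$
The quantity $\Delta_{J\cup O}$ is a function of $(T^-,g_o+h)$. By Pinsker's inequality, when bounding its tail we may replace $\theta$ by $\tilde\theta=\Psi(a+g_o)$, at a cost of $\delta/N$ in probability. Write $\tilde\Delta$ for the resulting sums.

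*Step 3: the truncated output.* Let $y=\log(eN/\delta)$. The point $\tilde\theta$ is independent of $z_O$. So by Hoeffding's inequality, $\tilde\Delta_O\le\sqrt{Ny}$ except with probability $\delta/N$.

Next condition on $x_o$ and on the examples in $E\setminus\{o\}$. Apply Lemma 2 with $\gamma=g_o$ and $r_j=e^{3\Lambda}$, so that $K\le4d\Lambda$. By ($*$), $\mathbb E\|a\|^2\le4\mu^2\kappa d\le e^{3\Lambda}\delta/N$. After averaging over the conditioning, except with probability $2\delta/N$,
$$\tilde\Delta_J\le\min\Big\{2n,\ \sqrt{2n(4d\Lambda+y)}\Big\}\lesssim\Lambda\min\{\mu,\sqrt{d\mu}\}.$$
Finally, $\Delta_E\le q\le3\Lambda$ and $\mu\ge1$. The total failure probability is at most $5\delta/N$, and Lemma 3 finishes the proof. $\square$

*Proof of Corollary 2.* For the analysis only, attach an independent $g_i\sim\mathcal N(0,\sigma^2I)$ to each example, with $\sigma=\lambda\delta/(LN\sqrt d)$. The loss ignores $g_i$. The perturbed problem satisfies the relevant assumption with $\kappa=1+\sigma_*^2/\sigma^2$.

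Run both problems with the same $\omega$. By contraction, the two outputs are at expected distance at most $\sigma\sqrt d/\lambda=\delta/(LN)$. The two generalization errors thus have expected absolute difference at most $2\delta/N$. By Markov's inequality, they differ by at most $2/N$ with probability at least $1-\delta$. This term is absorbed into the bound. $\square$

### B.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* In the coordinates of (4), a draw from $Q_{\rm OU}$ is
$$\theta_j=\frac{\mu_j}N\sum_ig_{ij}+\sqrt{\mu_j/2}\;\gamma_j',$$
with $\gamma'$ an independent standard Gaussian vector. Lemma 4 applies with $w_j=\mu_j/N$ and $\tau_j^2\le\mu_j^2/N+\mu_j/2$. Taking $\beta_j=1$ gives $Y=(\sum_jm_j)^{1/2}/N$. $\square$

*Proof of Proposition 2.* Let $x$ be uniform on $\{1,\dots,d\}$ and $g\sim\mathcal N(0,I)$. Put $M=\sqrt{(\kappa-1)d}$, and let $\mathbf e_x$ be the $x$-th basis vector. Take
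$$G(\theta,z)=\lambda\theta-M\mathbf e_x-g,\qquad l(\theta,z)=\mathbf 1\{\theta_x\le0\}.$$
The noise covariance is at most $\kappa I$. So both assumptions hold, with $\theta^*$ the population minimizer. The output is a positive multiple of $\sum_iw_i(M\mathbf e_{x_i}+g_i)$, where the weights $w_i$ are those of (4). Given $\omega$, each coordinate of the Gaussian part has standard deviation at most $\mu$.

A fresh $x$ belongs to $\{x_1,\dots,x_N\}$ with probability at most $N/d$. Hence
$$\mathbb P(\theta_x>0)\le\frac12+\frac N{2d}\le\frac12+\frac1{48N}.$$
For a training example, $M/\mu\ge\sqrt{\kappa-1}$ gives
$$\mathbb P(\theta_{x_1}>0)\ge\mathbb E\,\Phi(Mw_1/\mu)\ge\tfrac12+\tfrac13\,\mathbb P\big(w_1\ge(\kappa-1)^{-1/2}\big).$$
Put $t=\frac\mu4\log(\kappa-1)\ge\frac12$. By Lemma 1(a), the last event occurs whenever example 1 occupies a slot $s\le t$. This has probability at least $1-e^{-t/N}\ge\frac12\min\{1,t/N\}$. Therefore
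$$\mathbb E\operatorname{gen}(Q)\ge\frac16\min\Big\{1,\frac tN\Big\}-\frac1{48N}\ge\frac18\min\Big\{1,\frac tN\Big\}\gtrsim\min\Big\{1,\frac{\mu\log\kappa}N\Big\}.$$

Now remove $g$. Almost surely every $w_i$ is positive, so $\theta_j>0$ exactly when $j\in\{x_1,\dots,x_N\}$. The training error is then $0$, and the test error is at least $1-N/d$. $\square$
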